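# Closed-Form Minimal Projection for Chance-Constrained Multi-Area Reserve Sizing under DC Power Flow

Claude

*Autonomous unpublished manuscript*

***Abstract*—A closed-form minimal projection is derived for chance-constrained multi-area reserve sizing under DC power flow. The known closed form, due to Cho and Papavasiliou, is confined to transportation networks. We extend it to lossless networks in which each line is either controllable or passive with a fixed positive susceptance. When imbalances are unrestricted, no exact, sample-independent one-stage formulation with right-hand-side uncertainty has fewer random rows, even if it is nonlinear or uses auxiliary integer variables. For one direction of reserve on a fully passive network with fixed positive capacities, the rows come from weighted Voronoi partitions, and their coefficients are stationary distributions of Markov chains. With $n$ zones there are then at most $\binom{2n-1}{n}$ rows, and this bound is attained. If the capacities of such a network vary freely, the sharp bound becomes $\sum_{k=1}^n\binom nk k^{n-k}$.**

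***Index Terms*—Multi-area reserve sizing, chance constraints, DC power flow, polyhedral projection, mixed-integer programming**

## I. Introduction

European transmission system operators must dimension their reserves against probabilistic reliability targets [1]. When several areas share reserves, the targets are met only if the network can deliver the activated energy. Reserve sizing thereby becomes a two-stage chance-constrained program [2], with capacities chosen first and activations and flows chosen after the imbalances are known.

Cho and Papavasiliou [3] solve the sampled program exactly by projecting out the second stage and applying the extended formulation of [4]. Their main result is that the projection has one inequality for each connected set of zones and each direction of reserve, and that none of these is a combination of the others. It belongs to the theory of the Gale–Hoffman inequalities [5], [6], whose redundancy was studied by Prékopa and Boros [7] and characterized through connectedness by Wallace and Wets [8]. These results assume that every line flow can be chosen freely. The extension to DC power flow is proposed as future work in [3].

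Under DC power flow, related projections are obtained computationally. Loadability sets are found by Fourier–Motzkin elimination followed by the removal of redundant constraints [9]. Dispatchable regions are described through a dual polytope and computed by constraint generation [10]. Recent work on reserve deliverability uses inner approximations [11] or column-and-constraint generation [12]. To our knowledge, this literature neither identifies the facets in terms of the graph nor bounds their number sharply.

We give a closed form for any mixture of passive and controllable lines, which contains Theorem 2.1 of [3] as a special case. We also strengthen the minimality statement of [3]: for unrestricted imbalances, the number of rows is optimal among all exact, sample-independent formulations with right-hand-side uncertainty. For one direction of reserve on a fully passive network, we find the combinatorial objects that replace connected sets and determine their worst-case number exactly.

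Several tools are classical. The general projection follows the principle of elementary vectors [13], and its coefficients are expanded as in the all-minors matrix tree theorem [14]. The lower bound resembles the standard example in order dimension [15]. For passive networks we use McShane's extension [16] and the Markov chain tree theorem [17]. The correspondence between weighted Voronoi partitions and assignments with prescribed sizes comes from [18]. Gordon and Petrov [19] count faces of Lipschitz polytopes by a similar idea.

Section II establishes the projection and its minimality. Section III treats passive networks, and section IV gives the resulting mixed-integer program. Section V compares the DC and transportation models, and section VI concludes.

## II. Problem Formulation

Let $\mathcal G(Z,E)$ be a connected network without loops, with $n=|Z|\ge2$. The set $E$ consists of controllable lines $E_c$, such as HVDC links, and passive lines $E_a$ with susceptances $b_e>0$. Parallel passive lines are merged. The components of $(Z,E_a)$ are called *islands*.

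We write $\mathbf 1_S$ for the indicator vector of $S$, and $[x]_\pm=\max\{\pm x,0\}$ componentwise. The incidence matrix $B$ has columns $B_e=\mathbf 1_v-\mathbf 1_w$ for $e=(v,w)$, and $L=\sum_{e\in E_a}b_eB_eB_e^\top$. A flow $f$ is *admissible* if there are angles $\theta\in\mathbb R^Z$ with $f_e=b_eB_e^\top\theta$ for all $e\in E_a$. In that case,

$$Bf=L\theta+\sum_{e\in E_c}f_eB_e.\tag{1}$$

A *scenario* consists of imbalances $\delta\in\mathbb R^Z$ and capacities $T=(T^+,T^-)\ge0$. Let $\Phi(T)$ be the polytope of admissible flows with $-T^-\le f\le T^+$. For reserves $r=(r^+,r^-)$ and activations $p$, define

$$F=\{(r,p,f):\ r\ge0,\ \ p+\delta=Bf,\ \ -r^-\le p\le r^+,\ \ f\in\Phi(T)\}.\tag{2}$$

We say that $r$ *covers* the scenario if $r\in Proj_r(F)$. With $F^{+/-}=Proj_{r^{+/-}}(F)$, the sizing problem is

$$\min_{r\ge0}\ \sum_{z\in Z}(r_z^++r_z^-)\quad\text{s.t.}\quad\Pr\{r^{+/-}\in F^{+/-}\}\ge1-\epsilon^{+/-}.\tag{3}$$

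The model of [3] is the case $E_a=\emptyset$.

### A. Minimal Projection Formulation

Kirchhoff's voltage law makes some zones more effective than others at relieving congestion. We therefore replace sets of zones by weight vectors $\lambda\in\mathbb R^Z$.

*Definition 2.1 (Weighted Maximum Input Flow):* Let $I(\lambda|T)=\max\{-\lambda^\top Bf:f\in\Phi(T)\}$, and let $\Phi(\lambda|T)$ be the set of maximizers. The *row* of $\lambda$ is the inequality

$$[\lambda]_+^\top r^++[\lambda]_-^\top r^-\ \ge\ -\lambda^\top\delta-I(\lambda|T).\tag{4}$$

Every row is valid for $F$, as is seen by multiplying the balance equation by $\lambda$. Its last term is

$$I(\lambda|T)=\sum_{e\in E_c}\big([B_e^\top\lambda]_+T_e^-+[B_e^\top\lambda]_-T_e^+\big)+\min_\tau\sum_{e\in\tau}\frac{[g^\tau_e]_+T_e^++[g^\tau_e]_-T_e^-}{b_e}.\tag{5}$$

Here $\tau$ ranges over the maximal forests of $(Z,E_a)$, and $g^\tau$ is the unique flow on $\tau$ with $Bg^\tau=-L\lambda$. Indeed, by (1) the controllable flows are optimized separately. The maximization over $\theta$ is dual to an uncapacitated minimum-cost flow problem, which has an optimal solution supported on a forest.

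*Definition 2.2 (Pattern and Forest Vector):* Take $S\subseteq Z$, $C\subseteq E_c$, and a partition $\mathcal Q$ of $Z$ into blocks connected by passive lines. Obtain $\mathcal Q^\circ$ by discarding one block in each island. These data form a *pattern* if $|C|+|\mathcal Q^\circ|=|S|-1$. The $n-1$ equations of the pattern are

$$\lambda_z=0\ \ (z\notin S),\qquad B_e^\top\lambda=0\ \ (e\in C),\qquad\mathbf 1_Q^\top L\lambda=0\ \ (Q\in\mathcal Q^\circ).\tag{6}$$

Its *forest vector* is

$$\lambda_z=\sum_{H\subseteq E_a:\ |H|=|\mathcal Q^\circ|}\chi(z,H)\prod_{e\in H}b_e,\tag{7}$$

where, for fixed orderings of the zones, lines and blocks,

$$\chi(z,H)=\det\big(B_e^\top\mathbf 1_Q\big)_{e\in H,\,Q\in\mathcal Q^\circ}\cdot\det\big[\mathbf 1_z,(\mathbf 1_v)_{v\notin S},B_C,B_H\big].$$

Let $\Lambda$ be the set of vectors $\pm\lambda/\|\lambda\|_1$, where $\lambda$ is a nonzero forest vector.

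Both determinants are minors of incidence matrices, so $\chi(z,H)\in\{0,\pm1\}$. For $z\in S$, it is nonzero exactly when two conditions hold: $H$ is a maximal forest of $(Z,E_a)$ after the blocks are contracted, and $(Z,C\cup H)$ is a forest with one zone of $\{z\}\cup(Z\setminus S)$ in each tree.

*Example 1 (Pattern):* Consider a passive triangle with unit susceptances and capacities. For $S=\{1,2\}$ and $\mathcal Q=\{\{1,2\},\{3\}\}$, Eq. (6) reads $\lambda_3=0$ and $\lambda_1+\lambda_2=0$. The vector $\lambda=(1,-1,0)$ has $L\lambda=3\lambda$, and its row is $r_1^++r_2^-\ge\delta_2-\delta_1-3$.

*Definition 2.3 (Critical Vector):* A vector $\lambda$ with $\|\lambda\|_1=1$ is *critical* for $T$ if its multiples are the only vectors $\nu$ such that $\operatorname{supp}\nu\subseteq\operatorname{supp}\lambda$ and $\nu^\top Bf$ is constant on $\Phi(\lambda|T)$. These vectors form the set $\Lambda(T)$.

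For a set $\mathcal T$ of capacity vectors, let $\Lambda(\mathcal T)=\bigcup_{T\in\mathcal T}\Lambda(T)$. The notation $\Lambda^+$, $\Lambda^+(T)$, $\Lambda^+(\mathcal T)$ refers to the nonnegative members of each set. Finally, let $F_r(\Gamma)$ be the set of $r\ge0$ that satisfy (4) for all $\lambda\in\Gamma$.

*Theorem 2.1:* For every $\delta$ and every $T\ge0$,
$$Proj_r(F)=F_r(\Lambda)=F_r(\Lambda(T)).$$

*Proof.* Validity of the rows gives $Proj_r(F)\subseteq F_r(\Lambda)$. Claim 2.1.2 gives $F_r(\Lambda)\subseteq F_r(\Lambda(T))$, and Claim 2.1.1 closes the chain of inclusions. Q.E.D.

*Claim 2.1.1:* For $r>0$, the polytope $D(r,T)=\{p-Bf:-r^-\le p\le r^+,\ f\in\Phi(T)\}$ has dimension $n$. Its facets are given by the rows of $\Lambda(T)$, read as inequalities in $-\delta$. Moreover, $F_r(\Lambda(T))\subseteq Proj_r(F)$.

*Claim 2.1.2:* $\Lambda(T)\subseteq\Lambda$ for all $T\ge0$, and $\Lambda=\bigcup_{T>0}\Lambda(T)$.

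Appendices A and B prove the claims.

*Corollary 2.2:* $F^+$ is the set of $r^+\ge0$ that satisfy the rows of $\Lambda^+(T)$. Likewise, $F^-$ is described by the nonpositive members of $\Lambda(T)$.

*Proof.* Rows with $\lambda\ge0$ do not involve $r^-$, and the finitely many other rows hold once $r^-$ is large. The argument for $F^-$ is symmetric. Q.E.D.

Replacing $(\delta,T^+,T^-)$ by $(-\delta,T^-,T^+)$ exchanges $F^+$ and $F^-$, so we state one-directional results for $F^+$. As in [3], $\mathcal W(\mathcal G)$ denotes the family of nonempty connected sets of zones.

*Corollary 2.3:* If $E_a=\emptyset$ and $T>0$, then $\Lambda(T)=\Lambda=\{\pm\mathbf 1_W/|W|:W\in\mathcal W(\mathcal G)\}$.

*Proof.* The solutions of (6) are spanned by the indicators of the components of $(Z,C)$ that lie in $S$. By Lemma B.1, a nonzero forest vector is thus a multiple of $\mathbf 1_W$ for a connected $W$. Conversely, the optimal flows for $\pm\mathbf 1_W$ vary freely on the lines inside $W$. Any $\nu$ in Definition 2.3 is therefore constant on a connected $W$. Q.E.D.

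Together with (5), this recovers inequalities (12) and (13) of [3].

### B. Minimality Among One-Stage Formulations

Irredundancy of a linear system leaves open whether additional variables or nonlinear rows could shorten it. The next definition allows both.

*Definition 2.4 (One-Stage Formulation):* Fix $\epsilon\in[0,1)$ and a nonempty set $\mathcal T$ of capacity vectors. A *one-stage formulation with $M$ rows* consists of a set $X$ of pairs $(r,y)$, where $y$ is an arbitrary auxiliary decision, and maps $\phi:X\to\mathbb R^M$ and $\xi:\mathbb R^Z\times\mathcal T\to\mathbb R^M$. It is *exact* if the following are equivalent for every $r\ge0$ and every finite sample $\omega_1,\dots,\omega_N\in\mathbb R^Z\times\mathcal T$:

1. $r$ covers $\omega_i$ for all but at most $\lfloor\epsilon N\rfloor$ indices $i$.
2. Some $(r,y)\in X$ satisfies $\phi(r,y)\ge\xi(\omega_i)$ for all but at most $\lfloor\epsilon N\rfloor$ indices $i$.

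For upward reserve alone, $r$ is replaced by $r^+$, and covering means $r^+\in F^+$.

*Theorem 2.4:* The least number of rows of an exact one-stage formulation is $|\Lambda(\mathcal T)|$. For upward reserve alone it is $|\Lambda^+(\mathcal T)|$. If $\mathcal T$ contains all positive capacity vectors, these numbers are $|\Lambda|$ and $|\Lambda^+|$.

*Proof.* Theorem 2.1 and Corollary 2.2 give formulations of these sizes. The last assertion follows from Claim 2.1.2.

For the lower bound, we construct one test scenario for each $\lambda\in\Lambda(\mathcal T)$. The unit vectors $a_\lambda=([\lambda]_+,[\lambda]_-)/\|\lambda\|_2$ are distinct and finite in number. Hence some $\gamma<1$ satisfies $a_\lambda^\top a_\nu\le\gamma$ whenever $\lambda\ne\nu$. Let $r^0$ be the all-ones vector. Choose $T^\lambda\in\mathcal T$ for which $\lambda$ is critical, and choose $-\delta^\lambda$ in the relative interior of the corresponding facet of $D(r^0,T^\lambda)$. At this point the row of $\lambda$ is tight, and all other rows of $\Lambda(T^\lambda)$ are strict. Set

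$$r^\nu=r^0-\eta a_\nu,\qquad\omega^\lambda=\big(\delta^\lambda+\eta\gamma\lambda/\|\lambda\|_2,\ T^\lambda\big).$$

For small $\eta>0$, every $r^\nu$ is positive and the strict rows remain strict. The slack of the row of $\lambda$ at $(r^\nu,\omega^\lambda)$ is $\eta\|\lambda\|_2(\gamma-a_\lambda^\top a_\nu)$. By Theorem 2.1,

$$r^\nu\text{ covers }\omega^\lambda\iff\nu\ne\lambda.\tag{8}$$

Suppose that an exact formulation has $M<|\Lambda(\mathcal T)|$ rows. For each component of $\xi$, mark one $\lambda$ that maximizes this component of $\xi(\omega^\lambda)$. Some $\nu$ remains unmarked, so componentwise

$$\xi(\omega^\nu)\le\max_{\lambda\ne\nu}\xi(\omega^\lambda).\tag{9}$$

The maximum is over a nonempty set, since every $\mathbf 1_z$ is critical and $n\ge2$.

Take $N$ large. Form a sample with $\lfloor\epsilon N\rfloor$ copies of $\omega^\nu$, and fill the other positions with the scenarios $\omega^\lambda$, $\lambda\ne\nu$, using each at least once. By (8) and exactness, some $(r^\nu,y)\in X$ satisfies condition 2. Exactness for the sample consisting of $\omega^\nu$ alone gives $\phi(r^\nu,y)\not\ge\xi(\omega^\nu)$. The copies of $\omega^\nu$ thus use up all permitted violations, and $\phi(r^\nu,y)\ge\xi(\omega^\lambda)$ for every $\lambda\ne\nu$. This contradicts (9).

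For $\lambda,\nu\in\Lambda^+(\mathcal T)$, Corollary 2.2 shows that (8) also holds for upward covering, and the same argument applies. Q.E.D.

By Corollary 2.3, the row count of [3] is optimal in this stronger sense for any fixed positive capacities.

## III. Passive Networks

In this section $E_c=\emptyset$ and $T>0$. We identify $\Lambda^+(T)$, which is the set that problem (3) requires. The resulting formulas contain no cancellations and need no genericity assumption.

### A. Rooted Partitions

Write $b_{vw}$ for the susceptance between $v$ and $w$, with $b_{vw}=0$ if there is no line. Let $\partial S$ be the set of zones outside $S$ with a neighbor in $S$.

*Definition 3.1 (Rooted Partition):* A *rooted partition* with root set $S\ne\emptyset$ is a map $\pi:Z\to S$ that fixes each root and whose blocks $\pi^{-1}(s)$ are connected. It defines a continuous-time Markov chain on $S$ with rates

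$$c_{zs}=\sum_{w:\ \pi(w)=s}b_{zw},\qquad z\ne s.$$

A vector $\nu$ that vanishes outside $S$ is *stationary* if $\sum_{z\ne s}\nu_zc_{zs}=\nu_s\sum_{z\ne s}c_{sz}$ for all $s\in S$, with both sums taken over roots. We call $\pi$ *irreducible* if the arcs with positive rates form a strongly connected digraph on $S$.

Irreducibility depends only on the graph and on $\pi$. When it holds, there is a unique stationary probability vector $\lambda^\pi$, which is positive on $S$. The Markov chain tree theorem [17] states that

$$\lambda^\pi_s\ \propto\ \sum_{A}\ \prod_{(z,z')\in A}c_{zz'},\tag{10}$$

where $A$ ranges over the spanning trees on $S$ directed toward $s$.

For $e=(v,w)$, give the arc $v\to w$ length $T_e^+/b_e$ and the arc $w\to v$ length $T_e^-/b_e$. Let $d(v,w)$ be the shortest-path distance from $v$ to $w$.

*Definition 3.2 (Voronoi Partition):* A rooted partition is *Voronoi* for $T$ if some $t\in\mathbb R^S$ satisfies

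$$t_{\pi(w)}+d(w,\pi(w))<t_s+d(w,s),\qquad w\in Z,\ \ s\in S\setminus\{\pi(w)\}.\tag{11}$$

*Theorem 3.1:* Let $E_c=\emptyset$ and $T>0$. Then $\Lambda^+(T)$ consists of the vectors $\lambda^\pi$ of the irreducible Voronoi partitions. The minimal description of $F^+$ is $r^+\ge0$ together with their rows

$$\sum_{z\in S}\lambda_z^\pi r_z^+\ \ge\ -\sum_{z\in S}\lambda_z^\pi\Big(\delta_z+\sum_{w\in\partial S}b_{zw}\,d(w,\pi(w))\Big).\tag{12}$$

Two such partitions give the same vector if and only if they have the same root set $S$ and agree on $\partial S$.

The proof is given in Appendix C.

*Example 2 (Minimal Projection):* In the triangle of Example 1, all ten rooted partitions are irreducible and Voronoi. If $S=\{s,z\}$ and the third zone is assigned to $s$, then $c_{zs}=2$ and $c_{sz}=1$, so $\lambda_s^\pi=2\lambda_z^\pi$. The rows are

$$\begin{aligned}
r_z^+&\ge-\delta_z-2,&&z\in Z,\\
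2r_s^++r_z^+&\ge-2\delta_s-\delta_z-3,&&s\ne z,\\
r_1^++r_2^++r_3^+&\ge-\delta_1-\delta_2-\delta_3.
\end{aligned}$$

### B. Number of Rows

*Lemma 3.2:* A Voronoi partition $\pi$ is the unique minimizer of $\sum_wd(w,\pi'(w))$ among the maps $\pi':Z\to S$ with the same block sizes.

*Proof.* Sum (11) with $s=\pi'(w)$ over the zones on which the maps differ. The terms in $t$ cancel because the block sizes agree. Q.E.D.

*Theorem 3.3:* Let $E_c=\emptyset$ and $T>0$. Then

$$|\mathcal W(\mathcal G)|\ \le\ |\Lambda^+(T)|\ \le\ \binom{2n-1}{n}.$$

On the complete graph, for any susceptances, some $T>0$ attains the upper bound.

*Proof.* For a connected $S$, choose $t$ near zero such that each $w$ has a unique minimizer $\pi(w)$ of $t_s+d(w,s)$. Each root is its own minimizer, so $\pi$ is a Voronoi partition by Lemma C.2. It is irreducible because $c_{zs}\ge b_{zs}$. Thus every connected set is the support of a member of $\Lambda^+(T)$.

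A root set of size $k$ admits $\binom{n-1}{k-1}$ vectors of block sizes. By Lemma 3.2, each belongs to at most one Voronoi partition. Therefore

$$|\Lambda^+(T)|\le\sum_{k=1}^n\binom nk\binom{n-1}{k-1}=\binom{2n-1}{n}.$$

On the complete graph, number the lines $j=1,2,\dots$ and choose $T$ so that line $j$ has length $1+2^{-j}/n$ in both directions. Shortest paths are then single lines. Fix $S$ and positive block sizes. Distinct maps $Z\to S$ that fix the roots use distinct sets of $n-|S|$ lines, so they have distinct costs. Let $\pi$ be the cheapest one with the given sizes.

For each inequality in (11), draw an arc $\pi(w)\to s$ of weight $d(w,s)-d(w,\pi(w))$. This system of strict difference constraints is solvable if every simple directed cycle has positive weight. If no arc of the cycle comes from a root $w$, then moving each $w$ to the head of its arc preserves the block sizes. The weight is the resulting increase in cost, which is positive. Otherwise, one arc has weight above $1$ and every arc has weight above $-1/(2n)$, so the weight is again positive.

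Hence $\pi$ is Voronoi. Since the graph is complete, $\pi$ is irreducible and $\partial S=Z\setminus S$. By Theorem 3.1, all these partitions give distinct vectors. Q.E.D.

*Theorem 3.4:* If $E_c=\emptyset$, then $\Lambda^+=\{\lambda^\pi:\pi\text{ is an irreducible rooted partition}\}$, and

$$|\Lambda^+|\le\sum_{k=1}^n\binom nk k^{n-k}.$$

Equality holds on the complete graph for almost all susceptances.

*Proof.* Given a rooted partition, assign length $1$ to lines inside blocks and length $n$ to all other lines. Then (11) holds with $t=0$. Claim 2.1.2 and Theorem 3.1 now give the description of $\Lambda^+$. The sum counts all maps that fix their image pointwise.

On the complete graph, each such map is an irreducible rooted partition, and different root sets give different supports. Suppose that $\pi$ and $\pi'$ have the same root set and that $\pi(w)=s\ne s'=\pi'(w)$. By (10), proportionality of their stationary vectors is a polynomial condition on $b$. Evaluate it with $b=1$ on the lines inside $S$ and on the line between $s'$ and $w$, and $b=0$ elsewhere. All rates of $\pi'$ equal $1$, so its stationary vector is uniform. For $\pi$, only $c_{s's}=2$ differs, and the uniform vector is not stationary. The condition is therefore not an identity, and it holds only on a null set. Q.E.D.

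The term $k=\lceil n/\ln n\rceil$ shows that this sum is $n^{(1-o(1))n}$, whereas the bound for fixed capacities is below $4^n$.

## IV. Strengthened Minimal Projection Formulation

### A. Formulation

Consider a general network and a sample $(\delta_i,T_i)$, $i=1,\dots,N$. Let $q=\lfloor\epsilon^+N\rfloor<N$ and $\Gamma=\bigcup_i\Lambda^+(T_i)$. For $\lambda\in\Gamma$, sort the numbers $[-\lambda^\top\delta_i-I(\lambda|T_i)]_+$ as $h_{\lambda,1}\ge\dots\ge h_{\lambda,N}$, and let $\sigma_\lambda(i)$ be the scenario in position $i$.

We use Theorem 6 of [4] in the following form. Let $h_1\ge\dots\ge h_N\ge0$ and $y\ge0$, and let $u$ be binary with $\sum_iu_i\le q$. Then $y+h_iu_i\ge h_i$ for all $i$ if and only if there are binary $x_1\ge\dots\ge x_q$ with $x_i\le u_i$ and $y+\sum_{i\le q}(h_i-h_{i+1})x_i\ge h_1$.

Applying this to each row, as is done in [3], turns the sampled upward part of (3) into

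$$\begin{aligned}
\min\ &\sum_{z\in Z}r_z^+\\
\text{s.t. }&\lambda^\top r^++\sum_{i=1}^q(h_{\lambda,i}-h_{\lambda,i+1})x_{\lambda,i}\ge h_{\lambda,1},&&\lambda\in\Gamma,\\
&x_{\lambda,1}\ge\dots\ge x_{\lambda,q},\quad x_{\lambda,i}\le u_{\sigma_\lambda(i)},&&\lambda\in\Gamma,\ i\le q,\\
&\sum_{i=1}^Nu_i\le q,\quad r^+\ge0,\quad u,x\text{ binary}.
\end{aligned}\tag{13}$$

Exactness follows from Corollary 2.2 and the validity of every row in every scenario. For the same reason, $\Gamma$ may be enlarged to $\Lambda^+$.

### B. Implementation

For a passive network and $T>0$, the rows can be generated without polyhedral elimination.

**Algorithm 1** Generation of $\Lambda^+(T)$

Compute the distances $d$. For each nonempty $S\subseteq Z$ and each vector of positive block sizes with sum $n$:

1. Find a cheapest map $\pi:Z\to S$ that fixes $S$ and has these sizes.
2. Discard $\pi$ if (11) is infeasible or if its chain is not irreducible.
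3. Otherwise, solve the stationarity equations and store $\lambda^\pi$ under the key $(S,\pi|_{\partial S})$.

Theorem 3.1 and Lemmas 3.2 and C.2 show that the output is $\Lambda^+(T)$, with one key per vector. There are $\binom{2n-1}{n}$ iterations, matching the worst-case output size. Each takes polynomial time for rational data.

## V. Comparison with the Transportation Model

### A. Coupling of Upward and Downward Reserves

In the transportation model, a scenario is covered as soon as it is covered in each direction separately. Any passive cycle destroys this property.

*Proposition 5.1:* The identity $Proj_r(F)=F^+\times F^-$ holds for all $\delta$ and all $T>0$ if and only if $(Z,E_a)$ is a forest.

*Proof.* If $(Z,E_a)$ is a forest, every flow is admissible. The model is then a transportation model, and Corollaries 2.2 and 2.3 give the identity.

Otherwise, let $v,w,z$ be consecutive zones on a passive cycle. Delete $w$ from its island, and let $Q$ be the component that contains $v$ and $z$. Split this island into $Q$ and the remainder, which is connected, and keep the other islands whole. With $S=\{v,z\}$ and $C=\emptyset$, Eq. (6) reduces to $b_{vw}\lambda_v+b_{zw}\lambda_z=0$.

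By Lemma B.1 and Claim 2.1.2, a vector with mixed signs is therefore critical for some $T>0$. By Claim 2.1.1, for $r>0$ there is a $\delta$ that violates its row and no other row of $\Lambda(T)$. By Corollary 2.2, this $r$ lies in $F^+\times F^-$ but not in $Proj_r(F)$. Q.E.D.

*Example 3 (Coupling):* In the unit triangle, take $\delta=(-2,2,0)$ and $r^+=r^-=(0,0,1)$. The activations $(0,-1,1)$ and $(1,0,-1)$ show that $r^+\in F^+$ and $r^-\in F^-$. Yet $r$ violates the row in Example 1.

### B. Ring Networks

A transportation ring needs $|\mathcal W(\mathcal G)|=n^2-n+1$ upward rows. A uniform passive ring needs exponentially many.

*Proposition 5.2:* On a passive ring with $n\ge3$ and all ratios $T_e^{+/-}/b_e$ equal and positive, every exact one-stage formulation for upward reserve has at least $2\sum_{n/2<k<n}\binom nk=(1-o(1))2^n$ rows.

*Proof.* Scale all lengths to $1$. Take any $S$ with $n/2<k=|S|<n$, and put $\alpha=(n-k)/k\in(0,1)$. Assign each zone to the first root met counterclockwise, starting at the zone itself. Every root has a positive rate to the preceding root, so this partition $\pi$ is irreducible.

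Moving clockwise, let $\theta$ rise by $1$ on each of the $n-k$ lines inside blocks and fall by $\alpha$ on each of the $k$ lines between blocks. The changes sum to zero, so $\theta$ is well defined. We have $\theta_w-\theta_{\pi(w)}=d(w,\pi(w))$. For any other root $s$, every path from $w$ to $s$ uses a line between blocks, so $\theta_w-\theta_s<d(w,s)$. Hence (11) holds with $t=\theta|_S$.

The mirror-image construction gives a second partition, which differs on $\partial S$ because $2\le k<n$. Theorems 3.1 and 2.4 complete the proof. Q.E.D.

## VI. Conclusion

The closed-form projection for multi-area reserve sizing extends to lossless networks with passive and controllable lines. Its critical rows are as few as in any exact one-stage formulation in the sense of Definition 2.4. For one direction of reserve on a passive network with fixed positive capacities, irreducible Voronoi partitions take the place of connected sets, and the worst-case number of rows is exactly $\binom{2n-1}{n}$.

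The lower bounds concern formulations that are valid for all imbalances, so a particular sample may need far fewer rows. We have not tested (13) numerically. Measuring this reduction on real systems, and incorporating line outages, are natural next steps.

## Appendix A: Proof of Claim 2.1.1

By (2), $r$ covers $(\delta,T)$ if and only if $-\delta\in D(r,T)$. This polytope is the Minkowski sum of the box $[-r^-,r^+]$ and $-B\Phi(T)$. The maximum of a linear form $\lambda$ over it is $[\lambda]_+^\top r^++[\lambda]_-^\top r^-+I(\lambda|T)$, so the rows are its supporting inequalities.

Let $r>0$. The box has dimension $n$, and hence so does $D(r,T)$. The face that maximizes $\lambda\ne0$ is the sum of $-B\Phi(\lambda|T)$ and a face of the box whose free coordinates are those with $\lambda_z=0$. A linear form $\nu$ is constant on this sum exactly when it is constant on both summands. This means that $\operatorname{supp}\nu\subseteq\operatorname{supp}\lambda$ and that $\nu^\top Bf$ is constant on $\Phi(\lambda|T)$. The face is a facet exactly when all such $\nu$ are multiples of $\lambda$, which is Definition 2.3.

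Finally, let $r\in F_r(\Lambda(T))$. For every $\eta>0$, the vector $r+\eta\mathbf 1$ is positive and satisfies the same rows, so $-\delta\in D(r+\eta\mathbf 1,T)$. Thus $-\delta$ is within $\ell_\infty$-distance $\eta$ of the closed set $D(r,T)$ for every $\eta>0$, and belongs to it. Q.E.D.

## Appendix B: Proof of Claim 2.1.2

*Lemma B.1:* The forest vector of a pattern solves (6). It is nonzero exactly when the solution space of (6) has dimension one.

*Proof.* Let $J$ be the $n\times(n-1)$ matrix whose columns are the coefficient vectors of (6). The cofactor vector $(\det[\mathbf 1_z,J])_{z\in Z}$ is orthogonal to these columns, and it is nonzero exactly when they are independent. Substituting $L\mathbf 1_Q=\sum_{e\in E_a}b_e(B_e^\top\mathbf 1_Q)B_e$ and expanding by multilinearity gives (7). Q.E.D.

*Lemma B.2:* For $K\subseteq E$, let $\mathcal A_K$ be the space of admissible flows that vanish on $K$. Then $\nu^\top Bf=0$ on $\mathcal A_K$ if and only if $B_e^\top\nu=0$ for all $e\in E_c\setminus K$ and $\mathbf 1_Q^\top L\nu=0$ for all components $Q$ of $(Z,K\cap E_a)$.

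*Proof.* Flows in $\mathcal A_K$ take arbitrary values on $E_c\setminus K$, and their angles are arbitrary constants on these components. Apply (1). Q.E.D.

*Proof of the claim.* First, let $\lambda\in\Lambda(T)$ and $S=\operatorname{supp}\lambda$. Let $K$ contain the lines for which one capacity constraint is tight throughout the face $\Phi(\lambda|T)$. The affine hull of this face is a translate of $\mathcal A_K$. By criticality, $\lambda$ spans the solutions of the equations in Lemma B.2 together with $\nu_z=0$ for $z\notin S$.

In $(Z,E_a)$, contract the components of $(Z,K\cap E_a)$, and take a maximal forest $\tau$ of the result. For $e\in\tau$, let $U_e$ be the set of zones on one side of $e$ in its tree. The vectors $\mathbf 1_{U_e}$ and the island indicators form a basis of the vectors that are constant on each contracted component. Since $L$ annihilates island indicators, the component equations are equivalent to $\mathbf 1_{U_e}^\top L\nu=0$ for $e\in\tau$.

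Select $n-1$ independent equations from the resulting system, including $\nu_z=0$ for all $z\notin S$. The other selected equations are indexed by sets $C\subseteq E_c\setminus K$ and $\tau'\subseteq\tau$, with $|C|+|\tau'|=|S|-1$. Merge the components along $\tau\setminus\tau'$. This gives a partition $\mathcal Q$ into blocks connected by passive lines, with $|\mathcal Q^\circ|=|\tau'|$. By the same basis argument, its block equations are equivalent to those indexed by $\tau'$. Thus $\lambda$ spans the solutions of a pattern, and $\lambda\in\Lambda$ by Lemma B.1.

Second, let $\lambda\in\Lambda$ come from a pattern $(S,C,\mathcal Q)$. Let $K$ consist of $E_c\setminus C$ and a passive spanning tree of each block. The block equations sum to zero on each island, so (6) implies those of the discarded blocks. By Lemma B.2, $\lambda^\top Bf$ vanishes on $\mathcal A_K$. Hence there are numbers $\mu_e$ with $-\lambda^\top Bf=\sum_{e\in K}\mu_ef_e$ for all admissible $f$.

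Since $K\cap E_a$ is a forest, some admissible $f^0$ has $f_e^0=\operatorname{sign}\mu_e$ on $K$. Set $T_e^{+/-}=1$ on $K$ and $T_e^{+/-}=1+|f_e^0|$ elsewhere. Then $f^0+f\in\Phi(\lambda|T)$ for all sufficiently small $f\in\mathcal A_K$. By Lemma B.2, every $\nu$ in Definition 2.3 solves (6), and so is a multiple of $\lambda$. Therefore $\lambda\in\Lambda(T)$. Q.E.D.

## Appendix C: Proof of Theorem 3.1

Call $\theta$ *feasible* if its flow lies in $\Phi(T)$. Equivalently, $\theta_v-\theta_w\le d(v,w)$ for all $v,w$. Let $\Theta(\lambda)$ be the convex set of feasible maximizers of $-\lambda^\top L\theta$. For $\nu$ vanishing outside $S$ and for $w\notin S$, put

$$\kappa_w(\nu)=\sum_{z\in S}b_{zw}\nu_z=-(L\nu)_w.$$

This is zero outside $\partial S$. It is positive on $\partial S$ if $\nu$ is positive on $S$.

*Lemma C.1:* Let $\pi$ be a rooted partition, and let $\nu$ vanish outside its root set $S$. Then $\nu$ is stationary if and only if $\nu^\top L(t\circ\pi)=0$ for all $t\in\mathbb R^S$. In that case, every $\theta$ satisfies

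$$-\nu^\top L\theta=\sum_{w\in\partial S}\kappa_w(\nu)\,(\theta_w-\theta_{\pi(w)}).\tag{C.1}$$

*Proof.* For $Q=\pi^{-1}(s)$,

$$\mathbf 1_Q^\top L\nu=\sum_{v\in Q,\,w\notin Q}b_{vw}(\nu_v-\nu_w)=\nu_s\sum_{z\ne s}c_{sz}-\sum_{z\ne s}\nu_zc_{zs}.$$

This proves the equivalence. For stationary $\nu$, we may therefore replace $\theta$ by $\theta-\theta\circ\pi$ in $-\nu^\top L\theta$. That vector vanishes on $S$, which gives (C.1). Q.E.D.

For $t\in\mathbb R^S$, define $\theta_w^t=\min_{s\in S}\{t_s+d(w,s)\}$. The triangle inequality shows that $\theta^t$ is feasible.

*Lemma C.2:* Suppose that $\pi:Z\to S$ fixes $S$ and satisfies (11) with weights $t$. Then its blocks are connected, and for all $t'$ near $t$,

$$\theta_w^{t'}=t'_{\pi(w)}+d(w,\pi(w)),\qquad w\in Z.\tag{C.2}$$

If, in addition, $\lambda$ is stationary and positive on $S$, then $I(\lambda|T)=\sum_{w\in\partial S}\kappa_w(\lambda)d(w,\pi(w))$, and $\Theta(\lambda)$ consists of the feasible $\theta$ with

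$$\theta_w-\theta_{\pi(w)}=d(w,\pi(w)),\qquad w\in\partial S.\tag{C.3}$$

*Proof.* If $v$ lies on a shortest path from $w$ to $\pi(w)$, then

$$t_{\pi(v)}+d(w,\pi(v))\le d(w,v)+\theta_v^t\le t_{\pi(w)}+d(w,\pi(w)).$$

Strictness in (11) forces $\pi(v)=\pi(w)$, so the blocks are connected. Strictness also gives (C.2). By (C.1), the stated sum bounds $-\lambda^\top L\theta$ for feasible $\theta$, with equality exactly under (C.3). The vector $\theta^t$ attains this bound. Q.E.D.

*Proof of the theorem.* First, let $\pi$ be irreducible and Voronoi with weights $t$. By Lemma C.2, $\theta^{t'}\in\Theta(\lambda^\pi)$ for all $t'$ near $t$, and $\theta^{t'}-\theta^t=(t'-t)\circ\pi$. If $\nu$ vanishes outside $S$ and $\nu^\top L\theta$ is constant on $\Theta(\lambda^\pi)$, then $\nu$ is stationary by Lemma C.1. Irreducibility makes it a multiple of $\lambda^\pi$. Thus $\lambda^\pi\in\Lambda^+(T)$, and Lemma C.2 shows that its row is (12).

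Second, let $\lambda\in\Lambda^+(T)$ and $S=\operatorname{supp}\lambda$. Let $\Theta_S$ be the set of restrictions to $S$ of members of $\Theta(\lambda)$. Take $\theta\in\Theta(\lambda)$ and $t=\theta|_S$. Feasibility gives $\theta\le\theta^t$, with equality on $S$. Outside $S$, the objective has coefficients $\kappa_w(\lambda)\ge0$, which are positive on $\partial S$. Consequently,

$$\theta^t\in\Theta(\lambda)\qquad\text{and}\qquad\theta=\theta^t\text{ on }S\cup\partial S.\tag{C.4}$$

We show that $\Theta_S$ has nonempty interior. Consider the convex set $Y=\{(L\theta)|_S:\theta\in\Theta(\lambda)\}$. By criticality, the linear forms on $\mathbb R^S$ that are constant on $Y$ are the multiples of $\lambda$. Hence $\dim Y=|S|-1$. Since $(L\theta)|_S$ depends only on the angles in $S\cup\partial S$, (C.4) shows that $Y$ is the image of $\Theta_S$ under $t\mapsto(L\theta^t)|_S$. This map is piecewise affine with finitely many pieces. Both the map and $\Theta_S$ are invariant under adding a constant to $t$. Hence $\dim Y\le\dim\Theta_S-1$, and the convex set $\Theta_S$ has full dimension $|S|$.

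Choose an interior point $t$ of $\Theta_S$ outside the finitely many hyperplanes $t_s+d(w,s)=t_{s'}+d(w,s')$ with $s\ne s'$. Let $\pi(w)$ be the unique minimizer in the definition of $\theta_w^t$. Since $\theta_s^t=t_s$, the map $\pi$ fixes $S$. By Lemma C.2, it is a Voronoi partition. For $t'$ near $t$, (C.4) gives $\theta^{t'}\in\Theta(\lambda)$, so (C.2) and Lemma C.1 show that $\lambda$ is stationary.

Now let $\nu$ be any stationary vector of $\pi$. By (C.1) and (C.3), $\nu^\top L\theta$ is constant on $\Theta(\lambda)$, so $\nu$ is a multiple of $\lambda$. A finite chain has a closed communicating class, and that class carries a stationary probability vector. Since $\lambda$ is positive on $S$, the class is all of $S$. Hence $\pi$ is irreducible and $\lambda=\lambda^\pi$. Corollary 2.2 and Theorem 2.4 now give the minimal description of $F^+$.

Lastly, the rates depend only on $S$ and $\pi|_{\partial S}$, so these data determine $\lambda^\pi$. Conversely, suppose that $\lambda^\pi=\lambda^{\pi'}$ for two irreducible Voronoi partitions. Both root sets equal the support $S$ of this vector. If $t$ is a weight vector for $\pi$, then $\theta^t$ is optimal, so it satisfies (C.3) for $\pi'$. Thus $\pi'(w)$ minimizes $t_s+d(w,s)$ for each $w\in\partial S$, and (11) gives $\pi'(w)=\pi(w)$. Q.E.D.
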